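\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\Nin}{\mathcal{N}^{\mathrm{in}}}
\newcommand{\Nout}{\mathcal{N}^{\mathrm{out}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Linear Convergence for Privacy-Preserving Push-Sum on Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Push-sum lets the agents of a directed network compute the average of their initial values, but its first messages reveal those values. Cheng, Xie, Yang, L\"u and Li hide them by masking finitely many initial iterations. They prove that, on a fixed strongly connected digraph with $N>2$ agents and with push-sum weights at least $\eta$, the resulting algorithm converges at the linear rate $(1-\eta^{N-1})^{1/(N-1)}$. Their proof rests on an ergodicity theorem for products of stochastic matrices. In this paper, we prove the same theorem, with the same rate and constant, without any outside result. Specifically, we weight the gap between each estimate and the boundary of the current error interval. The weighted gaps form a nonnegative vector with a known sum, and one inequality for this vector shrinks the interval. The inequality uses no lower bound on the push-sum denominators beyond positivity. For completeness, we also rederive the two privacy guarantees of the algorithm, under the nondegeneracy conditions on the first iteration that the original proofs use.
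\end{abstract}

\begin{keyword}
Average consensus, push-sum, linear convergence, privacy preservation, unbalanced directed networks
\end{keyword}

\end{frontmatter}

\section{Introduction}
Many tasks in multi-agent systems reduce to average consensus, in which $N$ agents must learn the mean of their initial values by talking only to their neighbors. On unbalanced directed networks, the standard tool is push-sum \cite{Kempe,Benezit}. Each agent updates a numerator and a denominator with the same weights and takes their ratio as its estimate.

The same ratio exposes an agent's initial value to anyone who reads its first message. Cheng et al.\ \cite{Cheng} therefore update the numerators with arbitrary real weights during several initial iterations. Their main convergence result \cite[Theorem 1]{Cheng} says that the estimates still reach the exact average, at an explicit linear rate and with an explicit constant. The purpose of this paper is to give a simpler proof of that result.

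\subsection{Related Works}
Three approaches to the convergence of push-sum on general digraphs are in use. The first is based on ergodicity \cite{NO,Rezaienia,LinLiu}. One shows that the columns of a long product of mixing matrices approach a common, time-dependent stochastic vector. One then expands the numerator and the denominator around this vector, cancels the leading terms, and bounds the remainders using a lower bound on the denominator. Gao and Wang \cite{GaoWang} treat a masked push-sum algorithm in this way, and so do Cheng et al., who import the ergodicity estimate from \cite[Corollary 2]{NO}.

The second approach changes variables so that the ratios follow a row-stochastic iteration \cite{NOR,OPS}. One bounds the denominators from below, deduces a bound on the entries of the new matrices, contracts the range of the ratios, and identifies the limit. However, the smallest entry $\delta$ of a block of mixing matrices then enters twice. The estimate in \cite[Section IV]{OPS} gives a factor $1-N\delta^2$ per block, whereas the theorem of \cite{Cheng} requires $1-\delta$.

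The third approach, used recently by Gerencs\'er and Kornyik \cite{GK25,GK26}, is the most direct and is the closest to ours. It subtracts the average times the denominator from the numerator, which gives a vector with sum zero. Two estimates remain, one for the decay of matrix products on such vectors and one that keeps the denominators from becoming too small. In the present setting, the classical $\ell_1$ contraction lemma \cite{Seneta} can supply the first of these. It even gives the factor $1-N\delta$, so the rate of \cite{Cheng} is not optimal. Our aim is economy of proof: we contract the error of the ratios itself, and neither estimate is needed for that.

The ideas behind our argument are classical. Exploiting the smallest entry of a stochastic matrix goes back to Markov and Doeblin (see \cite{Seneta}). Trapping one vector between two multiples of another is Birkhoff's device \cite{Birkhoff}, and a similar computation underlies the submultiplicativity of separation distance for Markov chains \cite{AD}. Monotonicity of error bounds and of the extreme ratios in push-sum is known \cite{Benezit,Saraswat}. The path estimate and the bound on the denominators that we prove below are also standard; see \cite[Lemma 1]{GaoWang}.

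\subsection{Main Contributions}
The paper makes the following points.
\begin{enumerate}[i)]
\item We show by one inequality that, when numerators and denominators are multiplied by the same column-stochastic matrix with smallest entry $\mu$, and the denominators stay positive, the largest error is multiplied by at most $1-\mu$ (Lemma \ref{L1}). No limiting vector, ergodicity coefficient, matrix norm or change of variables is involved.
\item We deduce \cite[Theorem 1]{Cheng} with its rate and constant, under its own hypotheses: a fixed strongly connected digraph, $N>2$, and push-sum weights bounded below by $\eta$ (Theorem \ref{T1}). A lower bound on the denominators serves only to put the constant in the form used in \cite{Cheng}. Corollary \ref{C1} confirms that convergence does not rely on it.
\item For completeness, we read both privacy constructions of \cite{Cheng} off one identity. Against honest-but-curious agents, we assume an honest neighbor and a nonzero initial gain. Against an eavesdropper, we assume a secret initial gain and a nonzero initial net flow (Theorems \ref{T2} and \ref{T3}).
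\end{enumerate}

\emph{Notations:} We write $\mathbb{N}=\{0,1,2,\dots\}$, and $\one$ is the all-one vector. The $i$-th entry of a vector $\bu$ is $u_i$ or $[\bu]_i$. Inequalities between vectors are entrywise. The Euclidean norm is $\lVert\cdot\rVert$ and the $\ell_1$-norm is $\lVert\cdot\rVert_1$.

\section{Preliminaries}
This section fixes the network model and the measures of accuracy and privacy, following \cite{Cheng}.

\subsection{Graph Theory}
The network is a digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ without self-loops, where $\mathcal{V}=\{1,\dots,N\}$. An edge $(i,j)\in\mathcal{E}$ lets agent $i$ send to agent $j$. The sets of in-neighbors and out-neighbors of $i$ are $\Nin_i$ and $\Nout_i$.

\begin{definition}
A matrix is column-stochastic if it is nonnegative and each of its columns sums to one. For $\eta\in(0,1)$, a column-stochastic matrix $\bC$ is $\eta$-admissible if $C_{ji}\ge\eta$ for $j\in\Nout_i\cup\{i\}$ and $C_{ji}=0$ for all other $j$.
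\end{definition}

\begin{assumption}\label{A1}
The digraph $\mathcal{G}$ is strongly connected and $N>2$.
\end{assumption}

\subsection{Conventional Push-Sum Method}
Agent $i$ holds a private value $x_i^0$, and the target is $\bar{x}^0=\frac1N\sum_i x_i^0$. Given column-stochastic matrices $\bC(k)$ with positive diagonals, push-sum starts from $x_i(0)=x_i^0$ and $y_i(0)=1$ and computes
\begin{equation}\label{eq:ps}
\bx(k+1)=\bC(k)\bx(k),\qquad \by(k+1)=\bC(k)\by(k),\qquad z_i(k)=\frac{x_i(k)}{y_i(k)}.
\end{equation}

\subsection{Performance Metric}
\textbf{Output metric:} The consensus error is $\lVert\bz(k)-\bar{x}^0\one\rVert$. It is at most $\sqrt{N}E(k)$, where
\[
E(k)=\max_{i\in\mathcal{V}}|z_i(k)-\bar{x}^0|.
\]

\textbf{Privacy metric:} A set $\mathcal{H}$ of honest-but-curious agents observes the states of its members, the weights they choose, the messages they send and receive, and the gains $\sigma(k)$ introduced below. An eavesdropper observes the messages on all edges, but not the gain $\sigma(0)$.

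\begin{definition}
A quantity is preserved against an attacker in a given run if its values, over all runs that give the attacker the same observations, form a set of infinite diameter.
\end{definition}

\section{Privacy-Preserving Push-Sum Algorithm}
Algorithm \ref{alg} restates \cite[Algorithm 2]{Cheng}. The denominators follow conventional push-sum throughout. The numerators are masked for $k\le K$ and follow conventional push-sum afterwards. In practice the weights and gains are random, but our convergence analysis holds for every choice of them.

\begin{algorithm}[htb]
\caption{Secure average consensus algorithm of Cheng et al.}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_i(0)=x_i^0$ and $y_i(0)=1$ for $i\in\mathcal{V}$; $K\in\mathbb{N}$; $\eta\in(0,1)$; gains $\sigma(0),\dots,\sigma(K)\in\mathbb{R}$ shared by the agents.
\STATE \textbf{Weights:} For every $k$, an $\eta$-admissible matrix $\bC(k)$, whose $i$-th column is chosen by agent $i$. For $k\le K$, agent $i$ also chooses arbitrary real numbers $C^1_{ji}(k)$, $j\in\Nout_i$.
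\FOR{$k=0,1,\dots$}
\STATE Agent $i$ sends $C_{ji}(k)y_i(k)$ to each $j\in\Nout_i$, together with $C^1_{ji}(k)x_i(k)$ if $k\le K$ and $C_{ji}(k)x_i(k)$ otherwise.
\STATE The agents set $\by(k+1)=\bC(k)\by(k)$ and
\[
\bx(k+1)=\begin{cases}\bx(k)+\sigma(k)\bXi(k),& k\le K,\\ \bC(k)\bx(k),& k\ge K+1,\end{cases}
\]
where the net flow into agent $i$ is
\[
\Xi_i(k)=\sum_{j\in\Nin_i}C^1_{ij}(k)x_j(k)-\sum_{j\in\Nout_i}C^1_{ji}(k)x_i(k).
\]
\ENDFOR
\STATE \textbf{Output:} The estimates $z_i(k)=x_i(k)/y_i(k)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
Each masked message appears in $\sum_i\Xi_i(k)$ once with each sign, so this sum is zero. Column-stochastic matrices preserve sums, and $y_i(k+1)\ge\eta y_i(k)$. Hence, for all $k\in\mathbb{N}$,
\begin{equation}\label{eq:mass}
\one^\top\bx(k)=N\bar{x}^0,\qquad \one^\top\by(k)=N,\qquad \eta^k\le y_i(k)\le N.
\end{equation}
The following lemma turns these conservation laws into a contraction.

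\begin{lemma}\label{L1}
Let $\bA$ be column-stochastic with all entries at least $\mu\ge0$. Let $\bx'=\bA\bx$ and $\by'=\bA\by$, where $\one^\top\bx=N\bar{x}^0$, $\one^\top\by=N$, and $\by,\by'$ are positive. If $|x_i/y_i-\bar{x}^0|\le E$ for all $i$, then $|x'_i/y'_i-\bar{x}^0|\le(1-\mu)E$ for all $i$.
\end{lemma}
\begin{proof}
For either sign, the vector $\bu=E\by\pm(\bx-\bar{x}^0\by)$ is nonnegative and has sum $NE$. Since $y'_i\le\one^\top\by'=N$,
\begin{equation}\label{eq:key}
Ey'_i\pm(x'_i-\bar{x}^0y'_i)=[\bA\bu]_i\ \ge\ \mu NE\ \ge\ \mu Ey'_i.
\end{equation}
Divide by $y'_i$.
\end{proof}

We can now prove the main result. Its final assertion is \cite[Theorem 1]{Cheng}, with $c_0$ as defined in Appendix A of that paper.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold, and put $\delta=\eta^{N-1}$ and $\rho=(1-\delta)^{1/(N-1)}$. Every run of Algorithm \ref{alg} satisfies
\begin{align}
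E(k)&\le(1-\delta)^{\lfloor (k-K-1)/(N-1)\rfloor}E(K+1), && k\ge K+1,\label{eq:decay}\\
E(k)&\le\delta^{-1}\lVert\bx(k)\rVert_1, && k\ge0.\label{eq:size}
\end{align}
Consequently, $\lVert\bz(k)-\bar{x}^0\one\rVert\le c\rho^k$ for all $k\in\mathbb{N}$, where
\[
c=\max\Big\{c_1,\ \max_{0\le t\le K+1}(c_2\rho^{-t}+c_3)\lVert\bx(t)\rVert_1\Big\}
\]
and
\begin{align*}
c_0&=2(1+\rho^{-N+1})/(1-\rho^{N-1}), & c_1&=2\sqrt{N}c_0\lVert\bx(K+1)\rVert_1\eta^{-N}\rho^{-K-2},\\
c_2&=2\sqrt{N}\eta^{-N}-(N-1)/\sqrt{N}, & c_3&=N^{-1/2}\eta^{-N}c_0\rho^{-1}.
\end{align*}
\end{theorem}
\begin{proof}
\textbf{The rate.} One can go from any agent $j$ to any agent $i$ in exactly $N-1$ steps, by following a shortest path and then waiting at $i$. Each step has weight at least $\eta$, so
\begin{equation}\label{eq:path}
[\bC(s+N-2)\cdots\bC(s)]_{ij}\ge\delta\qquad\text{for all } i,j\in\mathcal{V},\ s\in\mathbb{N}.
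\end{equation}
From time $K+1$ on, $\bx$ and $\by$ are multiplied by the same matrices. By \eqref{eq:mass}, we may apply Lemma \ref{L1} with $\mu=\delta$ to each full block of $N-1$ iterations, and with $\mu=0$ to the iterations left over. This gives \eqref{eq:decay}.

\textbf{The constant.} For $k<N-1$, \eqref{eq:mass} gives $y_i(k)\ge\delta$. For $k\ge N-1$, \eqref{eq:path} gives $y_i(k)\ge\delta\one^\top\by(k-N+1)\ge\delta$. Thus $\delta\le y_i(k)\le N$, and every coefficient in
\[
z_i(k)-\bar{x}^0=\Big(\frac1{y_i(k)}-\frac1N\Big)x_i(k)-\frac1N\sum_{j\ne i}x_j(k)
\]
has absolute value at most $\delta^{-1}$. This gives \eqref{eq:size}.

It remains to compare with $c$. For $k\le K+1$, \eqref{eq:size} and $c_2\ge\sqrt{N}\eta^{-N}\ge\sqrt{N}\delta^{-1}$ give
\[
\sqrt{N}E(k)\le c_2\lVert\bx(k)\rVert_1\le c\rho^k.
\]
For $k>K+1$, the factor in \eqref{eq:decay} is at most $\rho^{k-K-N}$. Then \eqref{eq:size} at time $K+1$ and $c_0\ge\rho^{-N+1}$ give
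\begin{equation}\label{eq:late}
\sqrt{N}E(k)\le\sqrt{N}\delta^{-1}\lVert\bx(K+1)\rVert_1\,\rho^{k-K-N}\le c_1\rho^k\le c\rho^k.
\end{equation}
As $\lVert\bz(k)-\bar{x}^0\one\rVert\le\sqrt{N}E(k)$, the proof is complete.
\end{proof}

\begin{remark}
Inequality \eqref{eq:key} explains the rate. The entries of $\bu$ are the distances from the estimates to one end of the interval $[\bar{x}^0-E,\bar{x}^0+E]$, weighted by the denominators. After $N-1$ iterations, every agent holds at least a fraction $\delta$ of the total of $\bu$, and at most the whole total of $\by$. Its estimate therefore lies at least $\delta E$ inside the interval.
\end{remark}

Only an upper bound on the denominators enters \eqref{eq:key}. The same proof therefore covers conventional push-sum when there is no uniform lower bound on the weights or on the denominators.

\begin{corollary}\label{C1}
Consider \eqref{eq:ps} with any column-stochastic matrices $\bC(k)$ that have positive diagonals. Let $0=t_0<t_1<\cdots$ be integers, and let $\mu_r$ be the smallest entry of $\bC(t_r-1)\cdots\bC(t_{r-1})$. Then
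\[
E(k)\le E(0)\prod_{r\ge1:\ t_r\le k}(1-\mu_r).
\]
In particular, all estimates converge to $\bar{x}^0$ if $\sum_r\mu_r=\infty$.
\end{corollary}
\begin{proof}
The sums of $\bx(k)$ and $\by(k)$ are conserved, and the positive diagonals keep $\by(k)$ positive. Apply Lemma \ref{L1} to each block, and with $\mu=0$ to the iterations left over. The last assertion follows from $1-\mu_r\le e^{-\mu_r}$.
\end{proof}

\begin{remark}
The step that we avoid is visible in the hypotheses of earlier results. The criterion in \cite[Proposition 4]{Rezaienia} assumes, besides a divergent series of block bounds, that all denominators exceed a fixed positive number infinitely often. The proof of \cite[Proposition 2]{OPS} needs a divergent series of products of two consecutive block bounds. Corollary \ref{C1} needs neither condition.
\end{remark}

\section{Privacy Analysis}
This section is independent of Theorem \ref{T1}. The constructions are those of \cite[Theorems 2 and 3]{Cheng}, written in terms of messages instead of weights. Both rest on the identity
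\begin{equation}\label{eq:first}
\bx(1)=\bx(0)+\sigma(0)\bXi(0),
\end{equation}
in which $\bXi(0)$ depends only on the masked messages of iteration $0$. An agent with a nonzero initial value can produce any such messages, because its weights $C^1_{ji}(0)$ are unrestricted. We change the terms on the right of \eqref{eq:first} while keeping their sum, all matrices $\bC(k)$, and all later weights and gains. The run is then unchanged from iteration $1$ on.

\subsection{Performance Against Honest-but-curious Attacks}
\begin{theorem}\label{T2}
Suppose that $\sigma(0)\ne0$ and that agent $i\notin\mathcal{H}$ has an in-neighbor or out-neighbor $l\notin\mathcal{H}$. Then Algorithm \ref{alg} preserves $x_i^0$ against $\mathcal{H}$.
\end{theorem}
\begin{proof}
Take an edge $(p,q)$ with $\{p,q\}=\{i,l\}$. Add $t$ to $x_p^0$, subtract $t$ from $x_q^0$, add $t/\sigma(0)$ to the first masked message from $p$ to $q$, and keep all other messages. By \eqref{eq:first}, $\bx(1)$ is unchanged. For all but at most two values of $t\in\mathbb{R}$, both new initial values are nonzero, so $p$ and $q$ can produce these messages by changing their own weights. Nothing observed by $\mathcal{H}$ changes, while $x_i^0$ moves by $|t|$.
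\end{proof}

\subsection{Performance Against Eavesdropping Attacks}
\begin{theorem}\label{T3}
Suppose that $\bXi(0)\ne\mathbf{0}$. Against an eavesdropper who does not know $\sigma(0)$, Algorithm \ref{alg} preserves $\bx(0)$, and it preserves each $x_i^0$ with $\Xi_i(0)\ne0$.
\end{theorem}
\begin{proof}
Replace $\bx(0)$ by $\bx(0)+t\bXi(0)$ and $\sigma(0)$ by $\sigma(0)-t$, and keep all messages. By \eqref{eq:first}, $\bx(1)$ is unchanged. Agents with $\Xi_i(0)=0$ keep their values and weights. For all but finitely many $t\in\mathbb{R}$, the other agents have nonzero initial values and can reproduce their messages. The eavesdropper's observations do not change, while $x_i^0$ moves by $|t\,\Xi_i(0)|$.
\end{proof}

\begin{remark}
The conditions $\sigma(0)\ne0$ and $\bXi(0)\ne\mathbf{0}$ do not appear in the statements of \cite{Cheng}, but the proofs there divide by $\sigma(0)$ and discard $\bXi(0)=\mathbf{0}$ as an event of probability zero. Both conditions hold almost surely if $\bx(0)\ne\mathbf{0}$ and the gain and masking weights of iteration $0$ have a joint density.
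\end{remark}

\section{Conclusion}
We gave a self-contained proof of the convergence theorem of Cheng et al.\ for masked push-sum on a strongly connected digraph, with the original rate and constant. The proof uses conservation of mass, one path between each pair of agents, and inequality \eqref{eq:key}. That inequality takes the place of both the ergodicity theorem and the quotient estimates in the original analysis.

\begin{thebibliography}{99}

\bibitem{Kempe} D. Kempe, A. Dobra, J. Gehrke, Gossip-based computation of aggregate information, in: Proc. 44th IEEE Symposium on Foundations of Computer Science, 2003, pp. 482--491.

\bibitem{Benezit} F. B\'en\'ezit, V. Blondel, P. Thiran, J. Tsitsiklis, M. Vetterli, Weighted gossip: Distributed averaging using non-doubly stochastic matrices, in: Proc. IEEE International Symposium on Information Theory, 2010, pp. 1753--1757.

\bibitem{Cheng} H. Cheng, M. Xie, X. Yang, Q. L\"u, H. Li, Dynamics-based algorithm-level privacy preservation for push-sum average consensus, arXiv:2304.08018.

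\bibitem{NO} A. Nedi\'c, A. Olshevsky, Distributed optimization over time-varying directed graphs, IEEE Trans. Automat. Control 60 (2015) 601--615.

\bibitem{Rezaienia} P. Rezaienia, B. Gharesifard, T. Linder, B. Touri, Push-sum on random graphs, arXiv:1708.00915.

\bibitem{LinLiu} Y. Lin, J. Liu, Subgradient-push is of the optimal convergence rate, arXiv:2203.16623.

\bibitem{GaoWang} H. Gao, Y. Wang, Algorithm-level confidentiality for average consensus on time-varying directed graphs, IEEE Trans. Netw. Sci. Eng. (2022), arXiv:2201.00293.

\bibitem{NOR} A. Nedi\'c, A. Olshevsky, M. G. Rabbat, Network topology and communication-computation tradeoffs in decentralized optimization, arXiv:1709.08765.

\bibitem{OPS} A. Olshevsky, I. Ch. Paschalidis, A. Spiridonoff, Fully asynchronous push-sum with growing intercommunication intervals, arXiv:1802.08634.

\bibitem{GK25} B. Gerencs\'er, M. Kornyik, Low complexity convergence rate bounds for push-sum algorithms with homogeneous correlation structure, arXiv:2507.16601.

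\bibitem{GK26} B. Gerencs\'er, M. Kornyik, On convergence rate bounds for Markovian push-sum algorithms, arXiv:2611.30824.

\bibitem{Seneta} E. Seneta, Non-negative Matrices and Markov Chains, 2nd ed., Springer, 1981.

\bibitem{Birkhoff} G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957) 219--227.

\bibitem{AD} D. Aldous, P. Diaconis, Strong uniform times and finite random walks, Adv. in Appl. Math. 8 (1987) 69--97.

\bibitem{Saraswat} G. Saraswat, V. Khatana, S. Patel, M. V. Salapaka, Distributed finite-time termination for consensus algorithm in switching topologies, arXiv:1909.00059.

\end{thebibliography}

\end{document}
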